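\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ei}{\mathrm{E}_1}
\newcommand{\loc}{\mathfrak{l}}
\newcommand{\lL}{\ell_{\mathrm L}}
\newcommand{\GL}{\Gamma_{\mathrm L}}
\newcommand{\GS}{\Gamma_{\mathrm S}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Density of reflection resonances for a weak white-noise potential: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fyodorov and Meibohm expressed the mean density of resonances of a one-dimensional white-noise sample, open at one end, through the mean logarithm of its reflection coefficient, and found explicit formulas for long and for short samples. We give a short, self-contained proof of these results in the weak-disorder limit. Densities are tested against smooth functions, and widths are measured on the scale set by the localization length or on a larger scale that is small compared with the energy. For long samples, a recursion for moments is solved by one integration by parts. For short samples, a single test function replaces the WKB expansion and the boundary-layer matching. It gives the limiting mean logarithm, at every absorption rate, with an error smaller than the ratio of the sample length to the localization length. It also shows that the decreasing branch of the WKB density at small widths is an artefact.
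\end{abstract}

\section{Introduction}

\subsection{Localization in a white-noise potential}
A wave cannot travel far through a one-dimensional random medium, because repeated backscattering localizes it \cite{And,GMP}. The standard continuous model of this effect is
\begin{equation}\label{model}
H=-\frac{\dd^2}{\dd x^2}+V(x),\qquad \av{V(x)V(x')}=D\,\delta(x-x'),
\end{equation}
where $V$ is a centred Gaussian white noise and angular brackets denote expectation. At energy $k^2$ the localization length is $\lL=4k^2/D$. The disorder is weak when
\[
K:=k\lL\gg1 .
\]

\subsection{Reflection from a disordered sample}
Let the disorder occupy $[0,L]$, with a Dirichlet condition at $0$ and $V=0$ for $x>L$. Outside the sample, the solution of energy $E$ is proportional to $\e^{-i\sqrt E(x-L)}+R\,\e^{i\sqrt E(x-L)}$, where $\Re\sqrt E>0$. The resonances are the poles $\mathcal E_n-i\Gamma_n$ of the amplitude $R(E)$ in the lower half-plane, counted with multiplicity. In the upper half-plane, $r=|R(\mathcal E+i\eta)|^2$ is the reflection coefficient at absorption rate $\eta$.

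The statistics of the widths $\Gamma_n$, and especially the law $1/\Gamma$ for narrow resonances, have been studied by many authors \cite{TF,KS,Fei,GS}, with rigorous results due to Klopp \cite{Klo}. The distribution of $r$ in a long absorbing sample is classical \cite{KP,PK,FPY}. The two subjects were brought together by Fyodorov and Meibohm \cite{FM}, who built on Refs.~\cite{CAF,FST}.

\subsection{Formulas for the mean density}
Let $\rho(\mathcal E,\Gamma)=\av{\sum_n\delta(\mathcal E-\mathcal E_n)\,\delta(\Gamma-\Gamma_n)}$, and put $\GL=k/\lL$, $\GS=k/L$ and $\Ei(c)=\int_c^\infty \e^{-s}\,\dd s/s$. For weak disorder and $\mathcal E\approx k^2$, Ref.~\cite{FM} obtains three results. The first is the relation
\begin{equation}\label{rel}
\rho(\mathcal E,\Gamma)=\frac1{4\pi}\,\partial_\eta^2\av{\ln r}\Big|_{\eta=\Gamma}.
\end{equation}
The second is the density for $L\gg\lL$,
\begin{equation}\label{long}
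\rho=\frac{2k}{\pi D\Gamma}\left[1-\alpha\,\e^{\alpha}\Ei(\alpha)\right],
\qquad \alpha=\frac{2\Gamma}{\GL}=\frac{8k\Gamma}{D}.
\end{equation}
The third concerns $\loc=L/\lL\ll1$ and $\alpha\gg1$. There $\av{\ln r}$ is approximated by
\begin{equation}\label{wkb}
F^{\rm WKB}_\loc(\alpha)=\Ei(\alpha\e^{-\alpha\loc})-\Ei(\alpha)-\alpha\loc .
\end{equation}
With $y=\alpha\loc=2\Gamma/\GS$ and $c=\alpha\e^{-y}$, this gives
\begin{equation}\label{short}
\rho=\frac1{4\pi\Gamma^2}\left\{\e^{-c}\left[1+c(1-y)^2\right]-\e^{-\alpha}(1+\alpha)\right\}.
\end{equation}

The derivation in Ref.~\cite{FM} starts from determinants on a lattice, eliminates the reflection phase adiabatically, and solves a Fokker--Planck equation. For Eq.~\eqref{short} it continues with a Laplace-transformed WKB expansion, elliptic integrals, a boundary layer of Kummer functions, asymptotic matching and a Laplace inversion. Fyodorov \cite{F26} has since made the lattice counting identity exact, and has treated imperfect contacts and ultranarrow resonances in long samples. That work also uses the Fokker--Planck equation and is written at the level of theoretical physics.

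Here we prove all three results from It\^o's formula, without solving a partial differential equation. We write
\[
E=k^2+\tfrac12\GL z,\qquad \alpha=\Im z,\qquad z_n=\frac{2}{\GL}\left(\mathcal E_n-k^2+i\Gamma_n\right).
\]

\begin{theorem}
For every $\loc\in(0,\infty]$ there is a convex function $F_\loc$ on $(0,\infty)$ with the following properties.

{\rm(i)} Let $K\to\infty$ and $L/\lL\to\loc$, at arbitrary rates. Then $\av{\ln r}\to F_\loc(\alpha)$ locally uniformly in $\Im z>0$. For every smooth $\varphi$ with compact support in this half-plane,
\begin{equation}\label{T1}
\Big\langle\sum_n\varphi(z_n)\Big\rangle\longrightarrow\frac1{4\pi}\int\varphi(z)\,F_\loc''(\Im z)\,\dd^2z ,
\end{equation}
where $F_\loc''$ is understood as a measure.

{\rm(ii)} $F_\infty''(\alpha)=\alpha^{-1}-\e^\alpha\Ei(\alpha)$.

{\rm(iii)} For all finite $\loc$ and all $\alpha>0$,
\begin{gather}
0\le \Ei\!\left(\frac{\alpha}{\e^{\alpha\loc}-1}\right)-\alpha\loc-F_\loc(\alpha)\le\frac{2\loc}{\e},\label{T3}\\
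\left|F_\loc(\alpha)-F^{\rm WKB}_\loc(\alpha)\right|\le\frac1{\e}\left(2\loc+\frac1\alpha\right).\label{T4}
\end{gather}
\end{theorem}

In the original units, parts (i) and (ii) are Eqs.~\eqref{rel} and \eqref{long}. Equation~\eqref{T4} proves Eq.~\eqref{wkb} under the two conditions $\loc\ll1$ and $\alpha\gg1$ of Ref.~\cite{FM}. Its meaning for the density \eqref{short} is given in Sec.~\ref{sec:short}. The theorem covers every fixed ratio $\Gamma/\GL$, and the Appendix extends the argument to the whole range $\GL\ll\Gamma\ll k^2$. The exponentially small cutoff of the widths in long finite samples is not treated.

Several ingredients are borrowed. Counting resonances by means of $\ln r$ is the idea of Refs.~\cite{CAF,FST,FM}. The Riccati equation for $R$ comes from invariant imbedding \cite{RD}. The recursion for moments goes back to Berezinskii \cite{Ber}; see also Refs.~\cite{Kim,FGPS}. Rigorous weak-disorder limits of a related kind are proved in Refs.~\cite{KP,FGPS,KVV,DL}. What we add is a way to go from the recursion directly to the mean logarithm, and in particular the identity \eqref{key} for short samples. No result from these papers is assumed below.

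\section{From the zeros of the reflection amplitude to the resonance density}\label{sec:zeros}

In the variable $t=x/\lL$ the Schr\"odinger equation reads
\begin{equation}\label{sch}
\dd u=u'\,\dd t,\qquad \dd u'=-\kappa^2u\,\dd t+2Ku\,\dd W,\qquad u(0)=0,\quad u'(0)=1 .
\end{equation}
Here $W$ is a standard Brownian motion and $\kappa=\lL\sqrt E=(K^2+Kz/2)^{1/2}$. The pair $(u,\,u'-2KWu)$ solves a linear ordinary differential equation with continuous coefficients. Hence $u$ and $u'$ are entire in $\kappa^2$, and real when $\kappa^2$ is real. Matching to the free waves shows that a sample of length $t$ has
\[
R=-\frac{u'+i\kappa u}{u'-i\kappa u}.
\]

Let $\Im z>0$, so that $\Re\kappa>0$ and $\Im\kappa>0$. Equation~\eqref{sch} gives $\Im(u'\bar u)=-\Im(\kappa^2)\int_0^t|u|^2$. For $t>0$, the ratio $\mu=u'/u$ therefore lies in the lower half-plane, while $i\kappa$ lies in the upper one. It follows that $|\mu-i\kappa|\ge\Re\kappa$ and $|\mu-i\kappa|\ge|\mu+i\bar\kappa|$. Thus $R$ is analytic in $\Im z>0$, and
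\begin{equation}\label{bound}
|R|\le1+\frac{2\Im\kappa}{\Re\kappa}.
\end{equation}

Reality of the potential gives $\overline{R(\bar z)}=1/R(z)$. The zeros of $R$ in the upper half-plane are therefore exactly the points $z_n$. Since $\Delta\ln|z|^2=4\pi\delta$, we obtain the Poincar\'e--Lelong formula
\begin{equation}\label{PL}
\Big\langle\sum_n\varphi(z_n)\Big\rangle=\frac1{4\pi}\int\Delta\varphi(z)\av{\ln r}\dd^2z .
\end{equation}
Averaging under the integral is allowed if $\av{|\ln r|}$ is bounded on the support of $\varphi$, which we verify in Sec.~\ref{sec:log}. Equation~\eqref{PL} is the exact form of the relation \eqref{rel}, with both second derivatives retained.

\section{Moment approach to the weak-disorder limit}

Throughout this section $K\to\infty$ along a sequence, and $z$ converges to a point with imaginary part $\alpha>0$. Then
\[
\theta:=K/\kappa\to1,\qquad 4\Im\kappa\to\alpha,\qquad |R|\le1+O(1/K).
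\]
We have $\dd\mu=-(\kappa^2+\mu^2)\,\dd t+2K\,\dd W$ and $\partial R/\partial\mu=(1+R)^2/(2i\kappa)$. It\^o's formula then gives the exact equation
\begin{equation}\label{ric}
\dd R=\left[2i\kappa R-\theta^2(1+R)^3\right]\dd t-i\theta(1+R)^2\,\dd W,\qquad R(0)=-1 .
\end{equation}
Consequently $\dd r=\beta\,\dd t+\sigma\,\dd W$, where
\begin{equation}\label{coef}
\begin{aligned}
\beta&=|\theta|^2|1+R|^4-2\Re\left[\theta^2\bar R(1+R)^3\right]-4(\Im\kappa)\,r,\\
\sigma&=2\Im\left[\theta\bar R(1+R)^2\right].
\end{aligned}
\end{equation}
Both coefficients are bounded uniformly in $K$ and $t$.

\subsection{Moments of the reflection coefficient}\label{sec:mom}
By Eq.~\eqref{ric}, for integers $p,q\ge0$,
\[
\frac{\dd}{\dd t}\av{R^p\bar R^q}=2i(p\kappa-q\bar\kappa)\av{R^p\bar R^q}+O(1).
\]
If $p\ne q$, then $|p\kappa-q\bar\kappa|\ge\Re\kappa$. Integrating and dividing by this factor, we find
\begin{equation}\label{off}
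\int_I\av{R^p\bar R^q}\dd t=O(1/K)\qquad(p\neq q),
\end{equation}
uniformly over intervals $I$ of bounded length.

The drift of $r^n$ is $nr^{n-1}\beta+\frac12n(n-1)r^{n-2}\sigma^2$, a polynomial in $R$ and $\bar R$ with convergent coefficients. By Eq.~\eqref{off}, only its terms with $p=q$ contribute in the limit. In $\beta$ these terms add up to $(1+4r+r^2)-6r-\alpha r=(1-r)^2-\alpha r$. At $\theta=1$ we have $\sigma=-2(1-r)\Im R$, so in $\sigma^2$ they add up to $2r(1-r)^2$.

Each function $t\mapsto\av{r^n}$ is bounded and Lipschitz, uniformly in $K$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which all of them converge locally uniformly. The limits $m_n(t)$ lie in $[0,1]$, and by the preceding paragraph they satisfy
\begin{equation}\label{rec}
\dot m_n=n^2(m_{n-1}-2m_n+m_{n+1})-\alpha n\,m_n\quad(n\ge1),\qquad m_0=1 .
\end{equation}

\begin{lemma}\label{lem:comp}
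Let $d_n$ be the difference of two solutions of Eq.~\eqref{rec} with values in $[0,1]$. Then $\sup_n|d_n(t)|\le\e^{-\alpha(t-s)}\sup_n|d_n(s)|$ for $t\ge s$.
\end{lemma}

\begin{proof}
Put $A=\sup_n|d_n(s)|$ and $g_n=A\e^{-\alpha(t-s)}+\varepsilon(n+1)-d_n$, with $\varepsilon>0$. For $n\ge1$,
\[
\dot g_n>n^2(g_{n-1}-2g_n+g_{n+1})-\alpha n\,g_n .
\]
All $g_n$ are positive at $t=s$, and those with $n=0$ or $n\ge1/\varepsilon$ are always positive. At the first time that one of the finitely many others vanished, the inequality would make its derivative positive, which is impossible. Now let $\varepsilon\to0$, and apply the same argument to $-d_n$.
\end{proof}

For finite lengths, the lemma shows that the initial values $m_n(0)=1$ determine the limit. Hence all moments converge along the full sequence. Since $r$ is bounded, it converges in law, as $L/\lL\to t<\infty$, to a variable $r_t\in[0,1]$ whose law depends only on $t$ and $\alpha$.

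For infinite length, let $\xi$ be an exponential variable of mean one, and set
\begin{equation}\label{stat}
r_\infty=\frac{\xi}{\xi+\alpha}.
\end{equation}
This is the stationary law of Refs.~\cite{KP,PK,FPY}. As $\alpha\,\dd r_\infty/\dd\xi=(1-r_\infty)^2$, one integration by parts against $\e^{-\xi}$ gives
\[
\alpha\av{r_\infty^n}=n\av{r_\infty^{n-1}(1-r_\infty)^2}\qquad(n\ge1).
\]
So the moments of $r_\infty$ form a constant solution of Eq.~\eqref{rec}. If $L/\lL\to\infty$, move the origin of $t$ to $L/\lL$ before extracting a subsequence. The limit then solves Eq.~\eqref{rec} on the whole real line. By Lemma~\ref{lem:comp} with $s\to-\infty$, it equals the constant solution. Hence $r\to r_\infty$ in law.

\subsection{Passing to the logarithm}\label{sec:log}
To take the mean of $\ln r$ we must know that $r$ is seldom very small. This follows from a Gaussian barrier, a standard device for parabolic equations \cite{Lan}.

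\begin{lemma}\label{lem:small}
Let $r\ge0$ obey $\dd r=\beta\,\dd t+\sigma\,\dd W$ on $[T-t_0,T]$, with bounded coefficients satisfying $\beta\ge\frac14-r/\lambda$ and $\sigma^2\le r/\lambda$. If $0<t_0,\delta\le\lambda/4$, then
\[
\operatorname{Prob}\{r(T)\le\delta\}\le\e^{\lambda}(\delta/t_0)^{\lambda/4}.
\]
\end{lemma}

\begin{proof}
Put $\tau=T-t+\delta\le\lambda/2$ and $B=\tau^{-\lambda/4}\e^{-\lambda r/\tau}$. The drift of $B$, divided by $B$, is
\[
\frac{\lambda}{4\tau}-\frac{\lambda r}{\tau^2}-\frac{\lambda\beta}{\tau}+\frac{\lambda^2\sigma^2}{2\tau^2}
\le\frac r{\tau^2}\left(\tau-\frac\lambda2\right)\le0 .
\]
Thus $\av{B(T)}\le\av{B(T-t_0)}\le t_0^{-\lambda/4}$. On the event $r(T)\le\delta$ we have $B(T)\ge\e^{-\lambda}\delta^{-\lambda/4}$.
\end{proof}

In Eq.~\eqref{coef} we have $\sigma=O(|R|)$ and $\beta=|\theta|^2+O(|R|)$. For large $K$, the lemma therefore applies at $T=L/\lL$, with a fixed small $\lambda$ and a fixed $t_0<\loc$. Together with Eq.~\eqref{bound}, it bounds $\av{(\ln r)^2}$ uniformly. Convergence in law now implies
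\[
\av{\ln r}\longrightarrow F_\loc(\alpha):=\av{\ln r_\loc}.
\]
Because $z$ was allowed to vary along the sequence, both the bound and the convergence are locally uniform in $z$, and $F_\loc$ is continuous.

We can thus pass to the limit in Eq.~\eqref{PL}. The limit $F_\loc$ does not depend on $\Re z$, so only the derivative in $\alpha$ remains, and we obtain Eq.~\eqref{T1}. The left-hand side is nonnegative for $\varphi\ge0$, so $F_\loc$ is convex. This proves part (i).

\subsection{Resonance density for long samples}
By Eq.~\eqref{stat}, $F_\infty(\alpha)=\av{\ln\xi}-\av{\ln(\xi+\alpha)}$. Therefore
\[
F_\infty''(\alpha)=\int_0^\infty\frac{\e^{-\xi}\,\dd\xi}{(\xi+\alpha)^2}
=\frac1\alpha-\int_0^\infty\frac{\e^{-\xi}\,\dd\xi}{\xi+\alpha}
=\frac1\alpha-\e^\alpha\Ei(\alpha).
\]
This proves part (ii). In the original units $\rho=F_\infty''(\alpha)/(\pi\GL^2)$, which is Eq.~\eqref{long}.

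\subsection{Resonance density for short samples}\label{sec:short}
The recursion \eqref{rec} says that, for every polynomial $f$,
\begin{equation}\label{gen}
\frac{\dd}{\dd t}\av{f(r_t)}=\av{(\mathcal Lf)(r_t)},\qquad \mathcal Lf=(1-r)^2(rf')'-\alpha rf' .
\end{equation}
Without the factor $(1-r)^2$, this would describe the squared modulus of a complex Ornstein--Uhlenbeck process. That suggests the test function
\[
h(r,w)=\ln r+\Ei(r/w)=\ln w-\mathbf C+\int_0^{r/w}\frac{1-\e^{-s}}{s}\,\dd s ,
\]
where $\mathbf C$ is Euler's constant. It is the known mean of $\ln|\sqrt r+g|^2$ for a circular complex Gaussian $g$ of variance $w$ \cite{LM}. We need only the identities
\[
r\,\partial_rh=1-\e^{-r/w},\qquad \partial_r(r\,\partial_rh)=\partial_wh=\frac{\e^{-r/w}}{w}.
\]

Fix $\varepsilon>0$, and let $w(t)$ solve $\dot w=-1-\alpha w$ with $w(\loc)=\varepsilon$. Then $w\ge\varepsilon$ on $[0,\loc]$. The function $h$ is entire in $r$, while $|m_n|\le1$ and $|\dot m_n|\le2n^2+\alpha n$. We may therefore apply Eq.~\eqref{gen} to its power series term by term. The result is
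\begin{equation}\label{key}
\frac{\dd}{\dd t}\av{h(r_t,w(t))}=\av{\mathcal Lh+\dot w\,\partial_wh}
=-\alpha-\av{(2-r_t)\,\frac{r_t}{w}\,\e^{-r_t/w}} .
\end{equation}
The last average lies between $0$ and $2/\e$, because $s\e^{-s}\le1/\e$. Integrating from $r_0=1$ gives
\[
0\le\Ei\big(1/w(0)\big)-\alpha\loc-\av{h(r_\loc,\varepsilon)}\le 2\loc/\e .
\]
As $\varepsilon\downarrow0$, the function $h(r,\varepsilon)$ decreases to $\ln r$, and $w(0)\to(\e^{\alpha\loc}-1)/\alpha$. Monotone convergence yields Eq.~\eqref{T3}.

To compare with Eq.~\eqref{wkb}, note that $w\mapsto\Ei(1/w)$ vanishes at $0^+$ and has derivative in $[0,1/\e]$. Hence both
\[
\Ei(\alpha\e^{-\alpha\loc})-\Ei\!\left(\frac{\alpha}{\e^{\alpha\loc}-1}\right)
\qquad\text{and}\qquad \Ei(\alpha)
\]
lie in $[0,1/(\e\alpha)]$. This gives Eq.~\eqref{T4} and completes the proof of the theorem.

\subsubsection{Accuracy of the density}
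Divide $\rho$ by the free level density $L/(2\pi k)$, and use the variable $y=2\Gamma/\GS$. The limiting distribution of widths is then $P(y)=\partial_y^2F_\loc(y/\loc)$, and Eq.~\eqref{short} corresponds to $P^{\rm WKB}(y)=\partial_y^2F^{\rm WKB}_\loc(y/\loc)$. For smooth $\psi$ with compact support in $(0,\infty)$, Eq.~\eqref{T4} gives
\begin{equation}\label{dens}
\left|\int\psi\,(P-P^{\rm WKB})\,\dd y\right|\le\frac{\loc}{\e}\int|\psi''(y)|\left(2+\frac1y\right)\dd y .
\end{equation}
The error is thus $O(\loc)$ for smooth windows of unit width anywhere in $y\ge1$, which includes the peak. For windows $\psi(y/Y)$ with $Y\ge1$ it is $O(\loc/Y)$, a relative error $O(\loc)$ in the tail $y^{-2}$.

\subsubsection{Small widths}
Below its peak, the expression \eqref{short} has a decreasing branch. Reference~\cite{FM} leaves open whether this branch is physical. We show that it is not.

For constant $w=\varepsilon$ we have $\mathcal Lh\ge-\alpha$, and letting $\varepsilon\downarrow0$ gives $F_\loc\ge-\alpha\loc$. The convex function $\Psi(y)=F_\loc(y/\loc)+y$ therefore lies between $0$ and $y$, and so it is nondecreasing. Convexity and Eq.~\eqref{T3} now give
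\[
\int_0^{1/2}P\,\dd y\le2\Psi(1)\le2\,\Ei\!\left(\frac1{2\loc}\right)\le4\loc\,\e^{-1/(2\loc)} .
\]
In contrast, expanding Eq.~\eqref{short} as $\loc\to0$ shows that $P^{\rm WKB}$ gives a fixed window $2<\alpha_1\le\alpha\le\alpha_2$ the positive limiting weight $\int_{\alpha_1}^{\alpha_2}(\alpha-2)\e^{-\alpha}\dd\alpha$. Equation~\eqref{short} thus holds in the sense of Eq.~\eqref{dens}, but it cannot hold with small relative error for all $\Gamma\gg\GL$.

\section{Conclusions}
The weak-disorder formulas of Fyodorov and Meibohm follow from the reflection symmetry of $R$, the recursion \eqref{rec} and a bound on small values of $r$. The long-sample density comes from the representation $r_\infty=\xi/(\xi+\alpha)$, and it does not matter in which order the limits of weak disorder and large length are taken. The short-sample density comes from the identity \eqref{key}, applied after the weak-disorder limit, and has an explicit error bound.

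The estimates are not uniform as $\Gamma/\GL\to0$. They therefore do not establish the ultranarrow front of Ref.~\cite{F26} or the log-normal tail of Ref.~\cite{GS}.

\appendix
\section{Broad resonances}
Let $K\to\infty$ and $L/\lL\to\loc\in(0,\infty]$, and let $\Lambda\to\infty$ with $\Lambda/K\to0$. We show that the mean density of the points $z_n/\Lambda$ tends to $1/[4\pi(\Im\zeta)^2]$ in the half-plane $\Im\zeta>0$, in the sense of Eq.~\eqref{T1}. In other words, the common tail $\rho\sim1/(4\pi\Gamma^2)$ of Eqs.~\eqref{long} and \eqref{short} persists as long as $\Gamma\ll k^2$.

Put $z=\Lambda\zeta$, where $\zeta$ converges to a point with imaginary part $a>0$. We still have $\theta\to1$ and $|R|\le1+o(1)$, but now $4\Im\kappa\sim a\Lambda$. Equation~\eqref{coef} gives
\[
\frac{\dd}{\dd t}\av{r^n}\le-4n(\Im\kappa)\av{r^n}+C_n\av{r^{n-1}} .
\]
By induction on $n$, for every $t_0>0$ we have $\av{r^n}=O(\Lambda^{-n})$ uniformly in $t\ge t_0$. On this range all moments of $S=\sqrt\Lambda\,R$ are therefore bounded. In the variable $s=\Lambda(t-L/\lL)$, Eq.~\eqref{ric} becomes
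\[
\dd S=\left[2i(\kappa/\Lambda)S-\Lambda^{-1/2}\theta^2(1+R)^3\right]\dd s-i\theta(1+R)^2\,\dd\widetilde W ,
\]
where $\widetilde W$ is again a standard Brownian motion.

Since $\Re\kappa/\Lambda\to\infty$, the mixed moments of $S$ drop out as in Eq.~\eqref{off}. Since $R=S/\sqrt\Lambda$, the factors $1+R$ may be replaced by $1$ in the limit. As in Sec.~\ref{sec:mom}, the functions $\av{|S|^{2n}}$ have subsequential limits $M_n$. These are bounded on the whole line and satisfy
\[
\dot M_n=n^2M_{n-1}-an\,M_n,\qquad M_0=1 .
\]
By induction, boundedness forces $M_n=n!/a^n$. These moments determine the exponential law, so $\Lambda r\to\xi/a$ in law.

In the variable $s$, the process $|S|^2=\Lambda r$ has drift $\beta\ge\frac14-C|S|^2$ and squared noise coefficient $\Lambda\sigma^2\le C|S|^2$. Lemma~\ref{lem:small} applies to it and, with the moment bounds, makes $\ln(\Lambda r)$ uniformly integrable. Hence $\av{\ln(\Lambda r)}\to-\mathbf C-\ln\Im\zeta$ locally uniformly. The constant $\ln\Lambda$ does not contribute to Eq.~\eqref{PL}, and $\Delta(-\ln\Im\zeta)=(\Im\zeta)^{-2}$. This proves the claim.

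\end{document}
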